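# Learning topologically ordered mixed states: spectral reconstruction in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected entangled pair operators (PEPOs) extend matrix product operators to lattices of higher dimension. We study how to learn one from local marginals of an unknown state, with error measured in trace norm. Our states are unique fixed points of commuting local idempotent maps, which need not be positive, and satisfy a local reconstructibility condition. They include quantum double and string-net ground states after any unknown constant-depth circuit of boundedly invertible maps, such as noise above the error threshold or a filter that drives a phase transition. The tensors of such states can be sensitive to exponentially small errors. We show that on $n$ sites it nevertheless suffices to know marginals of constant size to precision $O(\epsilon/n)$. Singular value decompositions and least squares give a constant-depth circuit of linear maps whose leading eigenvector is $\epsilon$-close to the state. For a subclass containing all the examples above, we convert this circuit into a PEPO of constant bond dimension. The learner is not told the phase or the noise, and no spectral gap, decay of correlations or finite Markov length is assumed. The algorithm runs in polynomial time on $O(n^2\epsilon^{-2}\log n)$ copies, which is optimal for Pauli measurements up to the logarithm.

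## 1 Introduction

Tomography of an arbitrary state of $n$ spins takes exponentially many copies, so learning large systems depends on structure. On a chain, the natural structure is a matrix product operator and the natural algorithm is spectral: arrange a small marginal as a matrix, take its singular value decomposition, and read off the tensors. Fanizza, Galke, Lumbreras, Rouzé and Winter [1] proved that this procedure is stable in trace norm, although the reconstructed maps are not quantum channels. They closed by asking whether tensor networks can be learned efficiently in higher dimension.

Higher dimension brings a new difficulty, topological order. A tensor network for a topological state relies on an exact symmetry of its tensors, and estimation errors break it. Section 3.1 gives a deformed toric code in which changing two tensors by $2^{-\Omega(\sqrt n)}$ produces an almost orthogonal state. A polynomial error bound therefore cannot follow from accurate estimates of the tensors alone.

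We prove that these states can still be learned efficiently. The contributions are:

- A spectral algorithm, valid in every dimension, that turns local marginals into a constant-depth circuit of linear maps. The leading eigenvector of the circuit approximates the state in trace norm.
- A conversion of this circuit into a PEPO of constant bond dimension. It covers non-unitarily deformed and decohered topological states without knowledge of their phase.
- A stability theorem: the trace distance between two states of our class is at most a constant times the sum of the distances between their local marginals.

### 1.1 Background and related work

Spectral reconstruction on a chain goes back to Fannes, Nachtergaele and Werner [2], Hsu, Kakade and Zhang [3], and Baumgratz, Gross, Cramer and Plenio [4], who also used regularized inversion. For two-dimensional tensor networks, Qin and Zhu [5] bound the sample complexity in Frobenius norm.

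The closest results rely on physical recovery channels. Landau and Liu [6] and Kim, Kim and Ranard [7] learn states prepared by shallow unitary circuits in any dimension. Reference [7] also learns shallow *unitary* deformations of string-net states on a disk, from $\tilde O(n^2/\epsilon^2)$ copies. Hu et al. [8] learn mixed states in the trivial phase, assuming that each gate of the preparation can be reversed by a local channel, and ask about topological mixed states. These algorithms output preparation circuits, which ours does not. Their hypotheses, however, are not preserved by noise or by non-unitary filters. The Markov length of a noisy toric code diverges at the threshold [9], and a filtered toric code can be critical [10].

We take from [6, 7] the idea of stacking a few layers of local maps that fix the state. We take from [1] the idea of allowing non-positive maps and analysing them in a norm built from the unknown state. Our norm resembles those used in expansions for quantum ground states [11]. The fragility of topological tensors was observed in [12].

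## 2 Results

### 2.1 Models for states on a lattice

Let $\Lambda\subset\mathbb Z^D$ consist of $n$ sites of dimension $d$, with distances in the sup norm. Write $B(z,u)$ for the sites within distance $u$ of $z$, and $X^u$ for those within distance $u$ of a set $X$.

A *map on $X$* is any linear map on the operators of $X$, extended by the identity elsewhere. Its diamond norm is $\|T\|$ and its Hilbert–Schmidt adjoint is $T^\dagger$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{2\to2}$ for the trace, Hilbert–Schmidt and spectral norms. For a commuting family of maps $P_z$, put $P_X=\prod_{z\in X}P_z$.

**Definition 2.1.** Let $s\ge r\ge1$ and $\kappa\ge1$. A state $\rho$ belongs to $\mathcal S(r,s,\kappa)$ if there are maps $P_z$ on $B(z,r)$, for $z\in\Lambda$, with $\|P_z\|\le\kappa$ and the following properties.

1. The $P_z$ are idempotent and commute.
2. The range of $P_\Lambda$ is $\mathbb C\rho$.
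3. For every $z$ and every map $h$ on $B(z,r)$,
$$\|hP_{B(z,s)}\|\le\kappa\,\|h(\rho_{B(z,s)})\|_1 .$$

Property 3 replaces the rank and singular value conditions of [1]. To see the link, choose self-adjoint orthonormal operator bases $\{A_i\}$ on $B(z,r)$ and $\{A'_j\}$ on $B(z,s)\setminus B(z,r)$, and set
$$(\Omega_z)_{ij}=\operatorname{Tr}[\rho\,(A_i\otimes A'_j)].$$
Identify maps on $B(z,r)$ with matrices, so that $\|h(\rho_{B(z,s)})\|_2=\|h\Omega_z\|_2$. Suppose that the rank saturates, meaning $\Omega_z\Omega_z^+P_{B(z,s)}=P_{B(z,s)}$, and that the nonzero singular values of $\Omega_z$ are at least $\eta$. Then Property 3 holds with a constant $O(1/\eta)$. The definition itself requires no lower bound on singular values.

An *$m$-circuit* is a product of at most $m$ layers of invertible maps. The maps in a layer act on disjoint sets of diameter at most $m$, and each map and its inverse have norm at most $m$.

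**Definition 2.2.** Let $m^2+m\le r$. A state in $\mathcal S(r,s,\kappa)$ has *finite type $m$* if one can take $P_z=GP^0_zG^{-1}$ as follows. The map $G$ is an $m$-circuit. Each $P_z^0$ is the translate by $z$ of one of at most $m$ idempotents, each of norm at most $m$ and acting on a subset of $[-m,m]^D$.

The learner knows neither $G$, nor these idempotents, nor where each one is used. The gates of $G$ may all be different.

**Proposition 2.3.** Let $p_z$ be commuting orthogonal projectors on $B(z,m)$, of at most $m$ kinds up to translation, with $\prod_zp_z=|\psi\rangle\langle\psi|$. Suppose that for some $\ell\ge2m^2+m$, every $z$, and every operator $A$ on $B(z,2m^2+m)$,
$$p_{B(z,\ell)}\,A\,p_{B(z,\ell)}\in\mathbb C\,p_{B(z,\ell)}.\tag{1}$$
Let $G$ be an $m$-circuit and let $\rho$ be a state proportional to $G(|\psi\rangle\langle\psi|)$. Then $\rho\in\mathcal S(r,s,\kappa)$ and $\rho$ has finite type $m$. Here $r=m^2+m$, $s=\ell+r$, and $\kappa$ depends only on $D,d,m,\ell$.

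Equation (1) is the usual condition of local topological order. It holds, with $\ell$ independent of system size, for the toric code [13], quantum double models [14] and Levin–Wen string-nets [15]. On a regular lattice covering the surface of a cube, these models have a unique ground state and boundedly many kinds of terms. The proposition thus covers:

- Their deformations $\bigotimes_zM_z|\psi\rangle$ by boundedly invertible matrices, which are the standard topological PEPS [16].
- Their images under any constant-depth circuit of boundedly invertible channels, including depolarizing or amplitude-damping noise of any strength bounded away from one.
- Any combination of a bounded number of such operations.

Taking $\psi$ to be a product state also gives noisy shallow circuits and Gibbs states of bounded commuting local Hamiltonians at any fixed positive temperature.

From now on, $C$ and $c$ denote positive constants that depend only on $D,d,r,s,\kappa$ and, for states of finite type, on $m$. They may change from line to line.

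### 2.2 Learning algorithm

Put $q=2^D$. Tile $\mathbb Z^D$ by cubes of side $2(q+2)s$, and colour the cubes $1,\dots,q$ by the parities of their positions. Each cube $K$ that meets $\Lambda$ defines a *block* $X=(K\cap\Lambda)^{qs}$ of the same colour. Its *support* is $X^r$. Let $V_j$ be the union of the blocks of colour $j$, and define
$$U_0=\emptyset,\qquad U_j=\{z\in\Lambda:\ B(z,s)\subseteq U_{j-1}\cup V_j\}.$$
The first $j$ layers of the learned circuit will enforce the constraints at the sites of $U_j$.

The last step uses a threshold $\gamma>0$ and a finite *library* $\mathcal L$ of idempotents on subsets of $[-r,r]^D$. Both are fixed in Appendix C and are independent of $n$, $\epsilon$ and $\rho$.

**Algorithm 1 (LearnPEPO).** The input is $\delta>0$ and an estimate $\hat\Omega_z$ of each $\Omega_z$.

1. From the singular value decomposition of $\hat\Omega_z$, compute the map on $B(z,r)$
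$$h_z=\delta\,(\hat\Omega_z\hat\Omega_z^\dagger+\delta^2)^{-1/2}.$$

2. For each block $X$, of colour $j$, let $T_X=\{z\in U_j: B(z,s)\cap X^r\ne\emptyset\}$. Take as unknowns maps $g_y$ on $X^r$ and $f_{zy}$ on $X^{4s}$, and set
$$Q_X=\mathrm{id}-\sum_{y\in X}g_yh_y,\qquad R_z=h_zQ_X-\sum_{y\in B(z,s)\cap U_{j-1}}f_{zy}h_y\quad(z\in T_X).$$
Solve the linear least-squares problem of minimizing
$$\sum_z\|R_z\|_2^2+\delta^2\Big(\sum_y\|g_y\|_2^2+\sum_{z,y}\|f_{zy}\|_2^2\Big),$$
where all maps are viewed as matrices on the operators of $X^{4s}$.

3. Let $Q$ be the circuit that applies the gates $Q_X$ in increasing order of colour.

4. Consider assignments $\theta$ that place at each site $z$ a translate $P^\theta_z$ of a library element, acting within $B(z,r)$. Call $\theta$ *admissible* if the $P_z^\theta$ commute and $\|h_zP^\theta_{B(z,s)}\|\le\gamma$ for all $z$. Output the tensor network for
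$$W=\sum_{\theta\text{ admissible}}(QP^\theta_\Lambda)(QP_\Lambda^\theta)^\dagger(\mathbb 1).\tag{2}$$

The sum in (2) is never evaluated. Its index $\theta$ is carried by the bonds of the network.

### 2.3 Main theorems

By a PEPO we mean a tensor network with one tensor per site and bonds of bounded length. If $\Lambda$ is a box, these bonds can be routed along nearest-neighbour edges while keeping the bond dimension constant.

**Theorem 2.4.** Let $\rho\in\mathcal S(r,s,\kappa)$ have finite type $m$, and let $0<\epsilon\le1/4$. Suppose that $\|\hat\Omega_z-\Omega_z\|_2\le\delta\le c\epsilon/n$ for all $z$. Then Algorithm 1 solves $O(n)$ problems of constant size and outputs a PEPO $W$ of bond dimension at most $C$, with $\operatorname{Tr}W>0$ and
$$\Big\|\frac{W}{\operatorname{Tr}W}-\rho\Big\|_1\le\epsilon .$$

Without finite type, the first three steps still give a description of polynomial size.

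**Theorem 2.5.** Let $\rho\in\mathcal S(r,s,\kappa)$, with $\epsilon$ and the estimates as above. Then $Q$ has a simple eigenvalue within $\epsilon$ of $1$, and all its other eigenvalues have modulus at most $\epsilon$. After normalization to trace one, both of the following are within $\epsilon$ of $\rho$ in trace norm:

- the leading eigenvector of $Q$;
- the operator $Q^k(Q^\dagger)^k(\mathbb 1)$ for $k=\lceil Cn\rceil$, which is a network of $O(n^2)$ tensors of constant size.

**Theorem 2.6.** For all $\rho,\sigma\in\mathcal S(r,s,\kappa)$,
$$\|\rho-\sigma\|_1\le C\sum_{z\in\Lambda}\|\rho_{B(z,s)}-\sigma_{B(z,s)}\|_1 .$$

**Theorem 2.7.** Single-site measurements on $N=O(n^2\epsilon^{-2}\log(n/p))$ copies give the estimates required in Theorems 2.4 and 2.5 with probability at least $1-p$. The total running time is $\tilde O(nN)$.

Conversely, let $\epsilon\le1/80$. A learner that measures each qubit in a Pauli basis, even adaptively, needs $\Omega(n^2/\epsilon^2)$ copies to learn all states of finite type $2$ to error $\epsilon$ with probability $9/10$.

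**Remark 2.8.** As in [1], the output need not be positive. As usual for PEPS, it specifies the state up to normalization, and we do not claim that it can be contracted efficiently [17]. The constants are large, especially the size of the library.

**Remark 2.9.** If Property 2 is weakened to $P_\Lambda\rho=\rho$, as for a noisy code on a torus, local marginals cannot determine the logical state. Proposition 4.4 still holds. It shows that $Q$ approximates a projection onto the whole noisy code space.

## 3 Mathematical tools and overview of proofs

### 3.1 An obstruction: error propagation for topological tensors

Put qubits on the edges of a square grid covering the surface of a cube. The toric code state is the uniform superposition of the even subgraphs $H$, those in which all degrees are even. Fix vertices $a,b$ at graph distance $L=\Theta(\sqrt n)$ and a shortest path $\Gamma$ between them. Applying $\operatorname{diag}(1,4)$ on $\Gamma$ and $\operatorname{diag}(1,1/4)$ elsewhere gives a state proportional to
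$$\phi=\sum_{H\text{ even}}4^{-|H\triangle\Gamma|}\,|H\rangle .$$
Its usual network has a parity-check tensor at each vertex. Replace the zero entries of the tensors at $a$ and $b$ by $\tau$. The network now represents $\phi+\tau^2\phi'$, where $\phi'\perp\phi$ is the same sum over subgraphs whose odd vertices are exactly $a$ and $b$.

Substitute $H'=H\triangle\Gamma$ in both squared norms. A subgraph with odd vertices $a,b$ is the edge-disjoint union of an even subgraph and a path from $a$ to $b$. Hence
$$\|\phi\|^2\le\|\phi'\|^2\sum_{k\ge L}4^k\,16^{-k}=\tfrac43\,4^{-L}\|\phi'\|^2 .$$
The perturbed network is therefore almost orthogonal to $\phi$ once $\tau\gg2^{-L/2}$. It is dominated by a distant pair of anyons, which no local operation creates.

### 3.2 Syndrome norms

The analysis uses a norm in which local maps are bounded and violations of different constraints add. For $I\subseteq\Lambda$, let
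$$\Pi_I=\prod_{z\in I}(\mathrm{id}-P_z)\prod_{z\notin I}P_z .$$
These idempotents annihilate one another and sum to the identity. Their diamond norms can be exponentially large. For an operator $\xi$ and $\lambda\ge1$, define
$$\|\xi\|_{P,\lambda}=\sum_{I\subseteq\Lambda}\lambda^{|I|}\,\|\Pi_I\xi\|_1,\qquad\|\xi\|_P=\|\xi\|_{P,1}.$$
Then $\|\xi\|_1\le\|\xi\|_P$, with equality on the range of each $\Pi_I$.

**Lemma 3.1.**

(a) A map $O$ on $X$ satisfies $\|O\xi\|_P\le C^{|X|}\|O\|\,\|\xi\|_P$.

(b) $\|\xi-P_\Lambda\xi\|_P\le\sum_z\|(\mathrm{id}-P_z)\xi\|_P$.

(c) Suppose $\xi\neq0$ and $\|\xi-P_\Lambda\xi\|_{P,\lambda}\le\Delta\|\xi\|_{P,\lambda}$ with $\Delta\le1/4$. Then $\operatorname{Tr}\xi\ne0$ and $\|\xi/\operatorname{Tr}\xi-\rho\|_1\le4\Delta$.

The lemma shows that an operator is close to a multiple of $\rho$ if it solves slightly perturbed local constraints *exactly*. The perturbed network of Section 3.1 lacks this property.

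## 4 Error propagation for LearnPEPO

The proof has three ingredients. The learned circuit enforces the local constraints, one application of it corrects a rough but locally exact guess, and a tensor network can supply such a guess.

### 4.1 Empirical constraints

The maps $P_z$ are not determined by $\rho$, so we do not try to estimate them. The maps $h_z$ express the same constraints in the following sense. In this section we assume $\|\hat\Omega_z-\Omega_z\|_2\le\delta\le c/n$.

**Lemma 4.1.** We have $\|h_z\|\le C$ and $\|h_zP_{B(z,s)}\|\le C\delta$. Moreover, $\mathrm{id}-P_z=a_zh_z$ for a map $a_z$ on $B(z,r)$ with $\|a_z\|\le C$.

**Lemma 4.2.** The minimizers in Step 2 satisfy $\|g_y\|,\|f_{zy}\|\le C$ and $\|R_z\|\le C\delta$.

### 4.2 Correcting a rough guess

Call $\xi\ne0$ a *seed* if for every site $y$ there is a map $e_y$ on $B(y,2s)$ with
$$h_y\xi=e_y\xi,\qquad\|e_y\|\le\gamma .\tag{3}$$
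Since $\gamma$ is a constant, a seed may contain errors at a constant density and be far from $\rho$.

**Proposition 4.3.** There is a constant $\gamma>0$ such that every seed $\xi$ satisfies $\operatorname{Tr}Q\xi\ne0$ and
$$\Big\|\frac{Q\xi}{\operatorname{Tr}Q\xi}-\rho\Big\|_1\le Cn\delta .$$

Without a seed one can iterate $Q$ instead, using the next statement.

**Proposition 4.4.** There are a constant $\lambda$ and an idempotent $E$ with the same range as $P_\Lambda$ such that, in the operator norm induced by $\|\cdot\|_{P,\lambda}$, the map $E$ has norm at most $2$ and $Q-E$ has norm at most $Cn\delta$.

### 4.3 Summing over guesses

For admissible $\theta$, every nonzero operator in the range of $P_\Lambda^\theta$ is a seed. Finding one admissible $\theta$ is a constraint satisfaction problem on the lattice, which we do not know how to solve efficiently. But all seeds lead to nearly the same output, so we can sum over them. The adjoint in (2) makes the weights in this sum positive, which prevents cancellation.

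Only $Q$ needs precision $\epsilon/n$, and only the library needs exact algebraic relations. This separation keeps the bond dimension constant.

## 5 Conclusions

Spectral reconstruction extends to every lattice dimension and to topologically ordered mixed states, with an error linear in the number of sites. Its cost is controlled by local condition numbers, so it does not deteriorate at a decoding threshold or a critical point.

Invertibility cannot simply be dropped from Proposition 2.3. Flipping each neighbouring pair of bits on a chain with probability $1/2$ prepares the uniform distribution on even or on odd strings, and these have the same proper marginals. It remains open whether Theorem 2.4 holds without finite type, and whether the library can be replaced by a construction of practical size.

# Appendix

- Appendix A proves Lemma 3.1 and Theorem 2.6.
- Appendix B establishes the local properties of $Q$.
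- Appendix C proves Proposition 4.3 and Theorem 2.4.
- Appendix D proves Proposition 4.4 and Theorem 2.5.
- Appendix E proves Proposition 2.3 and Theorem 2.7.

We use throughout that on at most $C$ sites the diamond, trace, Hilbert–Schmidt and spectral norms are equivalent up to constants.

## A Preliminaries

**Proof of Lemma 3.1.** (a) Let $Z=X^r$. The maps $P_z$ with $z\notin Z$ commute with $O$. Write $\Pi_I=\Pi_I^{\rm in}\Pi_I^{\rm out}$, separating the factors indexed inside and outside $Z$. Then $\Pi_IO=\Pi_I^{\rm in}O\,\Pi^{\rm out}_I$. Also $\Pi_I^{\rm out}$ is the sum of the $\Pi_{I'}$ with $I'\setminus Z=I\setminus Z$. Therefore
$$\|\Pi_IO\xi\|_1\le(1+\kappa)^{|Z|}\,\|O\|\sum_{I'\setminus Z=I\setminus Z}\|\Pi_{I'}\xi\|_1 .\tag{4}$$
When we sum over $I$, each $I'$ occurs $2^{|Z|}$ times, and $|Z|\le C|X|$.

(b) The left side is $\sum_{I\ne\emptyset}\|\Pi_I\xi\|_1$. The term $z$ on the right is $\sum_{I\ni z}\|\Pi_I\xi\|_1$.

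(c) Write $P_\Lambda\xi=\alpha\rho$ and $\xi'=\xi-\alpha\rho$. Then $\|\xi\|_{P,\lambda}=|\alpha|+\|\xi'\|_{P,\lambda}$, so $\|\xi'\|_1\le\beta|\alpha|$ with $\beta=\Delta/(1-\Delta)$. Thus $\alpha\ne0$, and we may take $\alpha=1$. Now $|\operatorname{Tr}\xi|\ge1-\beta$, and
$$\Big\|\frac{\xi}{\operatorname{Tr}\xi}-\rho\Big\|_1=\frac{\|\xi'-\rho\operatorname{Tr}\xi'\|_1}{|\operatorname{Tr}\xi|}\le\frac{2\beta}{1-\beta}\le4\Delta.\qquad\square$$

**Proof of Theorem 2.6.** Let $P'_z$ be the idempotents of $\sigma$, and put $\delta_z=\|\rho_{B(z,s)}-\sigma_{B(z,s)}\|_1$. Then $(\mathrm{id}-P_z)\sigma=e_z\sigma$, where $e_z=(\mathrm{id}-P_z)P'_{B(z,s)}$. Property 3 for $\sigma$ gives
$$\|e_z\|\le\kappa\,\|(\mathrm{id}-P_z)(\sigma_{B(z,s)}-\rho_{B(z,s)})\|_1\le C\delta_z .$$
By Lemma 3.1(a) and (b), $\|\sigma-P_\Lambda\sigma\|_P\le\Delta\|\sigma\|_P$ with $\Delta=C\sum_z\delta_z$. If $\Delta\le1/4$, apply part (c). Otherwise $\|\rho-\sigma\|_1\le2\le8\Delta$. $\square$

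## B The empirical circuit

### B.1 Geometry

There are at most $n$ blocks. Two cubes of the same colour are more than $2(q+2)s$ apart, and each support lies within distance $qs+r$ of its cube. Hence a ball of radius $s$ meets at most one support of each colour.

Also $U_q=\Lambda$. If $z$ lies in a cube of colour $j$, then $B(z,qs)\subseteq V_j$, so $B(z,(q-1)s)\subseteq U_j$. Each of the remaining $q-j$ steps reduces this radius by at most $s$, so $z\in U_q$.

Write $X\prec X'$ if the supports of the two blocks meet and $X$ has the smaller colour. An *upper set* of blocks is one closed upward under $\prec$. Chains have length at most $q$, so the upward or downward closure of a set of blocks stays within distance $C$ of it.

A *variant* of $Q$ is a circuit in which each gate $Q_X$ is kept, *deleted* (replaced by $\mathrm{id}$), or *flipped* (replaced by $\mathrm{id}-Q_X$). For a variant $T$ and a set of blocks $\mathcal F$, let $T_{\mathcal F}$ be $T$ with all gates outside $\mathcal F$ deleted. Gates with disjoint supports commute, so
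$$T=T_{\mathcal F}\,T_{\mathcal F^c}\quad\text{whenever $\mathcal F$ is an upper set.}\tag{5}$$

### B.2 Constraints and gates

**Proof of Lemma 4.1.** By the singular value decomposition, $\|h_z\|_{2\to2}\le1$ and $\|h_z\hat\Omega_z\|_{2\to2}\le\delta$. So $\|h_z\Omega_z\|_{2\to2}\le2\delta$, and Property 3 gives $\|h_zP_{B(z,s)}\|\le C\delta$.

Put $a_z=(\mathrm{id}-P_z)h_z^{-1}$. Then
$$a_za_z^\dagger=(\mathrm{id}-P_z)\big(\delta^{-2}\hat\Omega_z\hat\Omega_z^\dagger+\mathrm{id}\big)(\mathrm{id}-P_z)^\dagger .$$
Since $(\mathrm{id}-P_z)\Omega_z=0$, we may replace $\hat\Omega_z$ here by $\hat\Omega_z-\Omega_z$. This gives $\|a_z\|_{2\to2}^2\le2\|\mathrm{id}-P_z\|_{2\to2}^2$. $\square$

**Proof of Lemma 4.2.** It suffices to find values of the unknowns with objective at most $C\delta^2$. Order the sites. For any set $Y$, telescoping gives
$$\mathrm{id}-P_Y=\sum_{y\in Y}P_{\{y'\in Y:\,y'<y\}}\,a_yh_y .\tag{6}$$
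Taking $Y=X$ provides bounded $g_y$ for which $Q_X=P_X$.

Let $z\in T_X$ and $Y=B(z,s)\cap U_{j-1}$. We have $z\in U_j$, and $B(z,s)$ meets no other block of colour $j$. Hence $B(z,s)\subseteq X\cup Y$. In the identity
$$h_zP_X=h_zP_X(\mathrm{id}-P_Y)+h_zP_{B(z,s)}P_{X\cup Y},$$
the first term is $\sum_{y\in Y}f_{zy}h_y$ by (6), with bounded maps $f_{zy}$ on $X^{4s}$. The second term has norm at most $C\delta$ by Lemma 4.1. $\square$

### B.3 Two local identities

The first identity describes a violated constraint at the output of $Q$.

**Lemma B.1.** For each $z$ there is an upper set $\mathcal F(z)$ of blocks within distance $C$ of $z$ such that $O_z=(\mathrm{id}-P_z)Q_{\mathcal F(z)}$ satisfies $\|O_z\|\le C\delta$. By (5),
$$(\mathrm{id}-P_z)Q=O_z\,Q_{\mathcal F(z)^c}.\tag{7}$$

*Proof.* Let $\mathcal F(z)$ be the upward closure of the blocks whose supports meet $B(z,qs)$. Let $S_j$ be the product of its gates of colour at most $j$. We show by induction on $j$ that
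$$\|h_yS_j\|\le C\delta\quad\text{for all }y\in U_j\cap B(z,(q-j)s).$$
For $j=0$ there is no such $y$. Let $j\ge1$.

If $B(y,s)$ meets no support of colour $j$, then $y\in U_{j-1}$ and $h_y$ commutes with all gates of that colour. Only boundedly many of them occur in $S_j$, so the claim follows from the case $j-1$.

Otherwise $B(y,s)$ meets exactly one such support, that of a block $X\in\mathcal F(z)$, and $y\in T_X$. The map $h_y$ commutes with the other gates of colour $j$, and
$$h_yQ_XS_{j-1}=R_yS_{j-1}+\sum_{y'\in B(y,s)\cap U_{j-1}}f_{yy'}\,h_{y'}S_{j-1}.$$
Lemma 4.2 and the induction hypothesis bound each term by $C\delta$.

Finally take $j=q$ and $y=z$, and multiply on the left by $a_z$. $\square$

The second identity describes a flipped gate. For a block $X$, let $\mathcal F_0$ be its downward closure and let $Z_X$ be the union of the blocks in $\mathcal F_0$.

**Lemma B.2.** Let $T$ be a variant in which the gate at $X$ is flipped. Suppose that $h_y\xi=e_y\xi$ for all $y\in Z_X$, where $e_y$ is a map on $B(y,2s)$ with $\|e_y\|\le\beta$. Then
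$$T\xi=O\,T_{\mathcal F^c}\,\xi,$$
where $\mathcal F$ is a set of at most $C$ blocks containing $X$, and $O$ is a map on at most $C$ sites with $\|O\|\le C\beta$.

*Proof.* The complement of $\mathcal F_0$ is an upper set, so $T=T_{\mathcal F_0^c}T_{\mathcal F_0}$. Every gate of $T_{\mathcal F_0}$ has the form $\alpha\,\mathrm{id}+\sum_yg'_yh_y$, with $\alpha\in\{0,1\}$ and bounded $g'_y$. The leftmost gate is the flipped gate at $X$, for which $\alpha=0$. Multiplying out from the left gives
$$T_{\mathcal F_0}=\sum_{y\in Z_X}b_yh_y$$
with bounded maps $b_y$ on $Z_X^r$. Hence $T_{\mathcal F_0}\xi=O_0\xi$, where $O_0=\sum_yb_ye_y$ acts on $Z_X^{2s}$ and has norm at most $C\beta$.

Let $\mathcal F$ be the upward closure of the blocks whose supports meet $Z_X^{2s}$. It contains $\mathcal F_0$, and $T_{\mathcal F^c}$ commutes with $O_0$. Applying (5) to $T_{\mathcal F_0^c}$ gives
$$T\xi=T_{\mathcal F\setminus\mathcal F_0}T_{\mathcal F^c}O_0\xi=\big(T_{\mathcal F\setminus\mathcal F_0}O_0\big)T_{\mathcal F^c}\xi.\qquad\square$$

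## C State reconstruction with constant bond dimension

### C.1 Seeds

**Proof of Proposition 4.3.** For a set of blocks $\mathcal J$, let $Q^{\mathcal J}$ be $Q$ with the gates in $\mathcal J$ flipped, and put $w^{\mathcal J}=Q^{\mathcal J}\xi$. A deleted gate is the sum of the kept gate and the flipped gate. So for every $\mathcal F$,
$$Q^{\mathcal J}_{\mathcal F^c}\,\xi=\sum_{\mathcal J'\subseteq\mathcal F}w^{(\mathcal J\setminus\mathcal F)\cup\mathcal J'}.\tag{8}$$
In particular $\xi=\sum_{\mathcal J}w^{\mathcal J}$, so $M=\max_{\mathcal J}\|w^{\mathcal J}\|_P$ is positive.

If $\mathcal J\ne\emptyset$, apply Lemma B.2 at any $X\in\mathcal J$. Together with (8) and Lemma 3.1(a), it gives $\|w^{\mathcal J}\|_P\le C\gamma M$. Fix $\gamma$ so that $C\gamma\le1/2$. The maximum is then attained at $\mathcal J=\emptyset$, which means $\|Q\xi\|_P=M>0$.

By (7), (8) and Lemma 3.1(a),
$$\|(\mathrm{id}-P_z)Q\xi\|_P\le C\delta\sum_{\mathcal J'\subseteq\mathcal F(z)}\|w^{\mathcal J'}\|_P\le C\delta\,\|Q\xi\|_P .$$
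Sum over $z$ and apply Lemma 3.1(b) and (c). $\square$

### C.2 The library

**Lemma C.1.** There is a finite library $\mathcal L$, depending only on $D,d,r,s,\kappa,m$, with the following property. If $\rho$ has finite type $m$ and $\delta\le c$, then some assignment $\theta$ has commuting $P_z^\theta$, satisfies $\|h_zP_{B(z,s)}^\theta\|\le\gamma/2$ for all $z$, and has $P^\theta_\Lambda\ne0$.

*Proof.* Let $\pi_1,\dots,\pi_m$ be the idempotents of Definition 2.2, repeating one if necessary. Record the sets on which they act. Record also the triples $(i,j,v)$, with $|v|\le2m$, for which $\pi_i$ commutes with the translate of $\pi_j$ by $v$. Only finitely many records are possible.

For each record, consider all $m$-tuples of idempotents of norm at most $m$ that act on the recorded sets and satisfy the recorded commutation relations. They form a bounded set in a finite-dimensional space. Choose a finite $\nu$-net *inside* this set, where $\nu\le1$ is a constant fixed below. Likewise, for each possible gate shape, choose a finite $\nu$-net inside the set of gates allowed in an $m$-circuit.

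Replace $(\pi_1,\dots,\pi_m)$ and every gate of $G$ by nearby net points, and let $P_z'$ be the resulting conjugated maps. They are exactly idempotent and they commute exactly. Each acts on $B(z,r)$ and involves only boundedly many gates, so $\|P'_z-P_z\|\le C\nu$. Up to translation, the $P_z'$ belong to a finite set independent of $\Lambda$ and $\rho$. This set is $\mathcal L$.

By Lemma 4.1, $\|h_zP'_{B(z,s)}\|\le C\delta+C\nu$. This is at most $\gamma/2$ for small $\nu$ and $c$.

It remains to show that $P'_\Lambda\ne0$. Define $\Pi'_I$ from the family $P'_z$. For $z\in I$,
$$\Pi'_I\rho=\Pi_I'(\mathrm{id}-P'_z)\rho=\Pi'_I(P_z-P'_z)\rho .$$
Inequality (4) holds for any bounded family of commuting local idempotents. For $I\ne\emptyset$ it gives
$$\|\Pi'_I\rho\|_1\le C\nu\max_{I'}\|\Pi'_{I'}\rho\|_1 .$$
The maximum is positive because $\sum_I\Pi'_I\rho=\rho$. Choose $\nu$ with $C\nu<1$. The maximum is then attained at $I'=\emptyset$, so $P'_\Lambda\rho\neq0$. $\square$

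### C.3 Proof of Theorem 2.4

Let $\{A_i\}$ be an orthonormal basis of the operators on $\Lambda$. For admissible $\theta$, put $\xi_{\theta,i}=P_\Lambda^\theta A_i$ and $w_{\theta,i}=Q\xi_{\theta,i}$. Each $\xi_{\theta,i}$ is either zero or a seed, since (3) holds with $e_y=h_yP^\theta_{B(y,s)}$. By Lemma C.1, at least one is a seed. Expanding (2) in this basis gives
$$W=\sum_{\theta,i}\overline{\operatorname{Tr}w_{\theta,i}}\;w_{\theta,i}=\sum_{\xi_{\theta,i}\ne0}|\operatorname{Tr}w_{\theta,i}|^2\,\frac{w_{\theta,i}}{\operatorname{Tr}w_{\theta,i}} .$$
By Proposition 4.3, $\operatorname{Tr}W>0$, and $W/\operatorname{Tr}W$ is a convex combination of operators within $Cn\delta\le\epsilon$ of $\rho$.

To write $W$ as a PEPO, arrange the factors of $P_\Lambda^\theta$ in $(2r+1)^D$ layers, according to $z$ modulo $2r+1$. Each summand of (2) is then a circuit of constant depth applied to the product operator $\mathbb 1$. Each gate depends on at most one label $\theta_z\in\mathcal L$.

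The indicator of admissibility is a product over $z$ of functions of the labels within distance $C$ of $z$. Treat these functions as tensors, and distribute each label to the tensors that use it through a copy tensor. Contracting the label indices performs the sum over $\theta$.

Assign every tensor to a nearby site and merge the tensors at each site. A site receives boundedly many tensors, and every bond has bounded length and dimension. The merged tensor at $z$ is computed from the maps $h_y$ and $Q_X$ near $z$. $\square$

**Remark C.2 (Precision).** Since $\|h_z^{-1}\|\le C/\delta$, Lemma 4.1 survives an error $c\delta$ in $h_z$. Lemma 4.2 survives such errors in $g_y$ and $f_{zy}$. So $O(\log(1/\delta))$ bits suffice, provided $Q_X$ is formed exactly from the rounded maps. The norm test in Step 4 only needs to accept values up to $\gamma/2$ and reject values above $\gamma$.

The library must be stored exactly. The sets from which its nets are drawn are semialgebraic over $\mathbb Q$, so its entries can be chosen algebraic and computed once, independently of $n$ [18].

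## D State reconstruction in the general case

**Proof of Proposition 4.4.** *Step 1: $Q$ is bounded.* Let $\xi$ lie in the range of $\Pi_I$. If $B(y,s)\cap I=\emptyset$, then $h_y\xi=h_yP_{B(y,s)}\xi$, and $\|h_yP_{B(y,s)}\|\le C\delta$. Call a block $X$ *far* if $Z_X^s\cap I=\emptyset$. At most $C|I|$ blocks are not far.

Suppose that a set of blocks $\mathcal G$ contains a far block $X$. The difference $Q_{\mathcal G\setminus\{X\}}-Q_{\mathcal G}$ is a variant with $X$ flipped. Lemmas B.2 and 3.1(a) give
$$\|Q_{\mathcal G}\xi-Q_{\mathcal G\setminus\{X\}}\xi\|_P\le C\delta\,\|Q_{\mathcal G\setminus\mathcal F}\,\xi\|_P\quad\text{for some }\mathcal F\ni X.\tag{9}$$
If $\mathcal G$ contains no far block, Lemma 3.1(a) gives $\|Q_{\mathcal G}\xi\|_P\le\lambda^{|I|}\|\xi\|_1$ for a constant $\lambda\ge1$, which we now fix. Induction on the number of far blocks in $\mathcal G$ yields
$$\|Q_{\mathcal G}\xi\|_P\le(1+C\delta)^n\lambda^{|I|}\|\xi\|_1\le2\lambda^{|I|}\|\xi\|_1 .$$
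Decomposing an arbitrary operator into its components $\Pi_I\xi$, we obtain
$$\|Q_{\mathcal G}\xi\|_P\le2\|\xi\|_{P,\lambda}\quad\text{for all $\xi$ and $\mathcal G$.}\tag{10}$$
When $I=\emptyset$, every block is far. Deleting the blocks one at a time and using (9) and (10) gives
$$\|Q\xi-\xi\|_P\le Cn\delta\,\|\xi\|_1\quad\text{if }\xi=P_\Lambda\xi.\tag{11}$$

*Step 2: the output of $Q$ is nearly in the range of $P_\Lambda$.* Call a set of sites *separated* if its points are so far apart that the maps $O_z$ of Lemma B.1, and all their factors, act on disjoint regions. A constant distance suffices. A union of upper sets is an upper set. So for separated $I_0$ and $\mathcal F=\bigcup_{z\in I_0}\mathcal F(z)$,
$$\prod_{z\in I_0}(\mathrm{id}-P_z)\,Q=\prod_{z\in I_0}O_z\;Q_{\mathcal F^c}.$$
Apply both sides to $\xi$ and take the norm $\|\cdot\|_P$. By Lemma 3.1(a) and (10),
$$\sum_{I\supseteq I_0}\|\Pi_IQ\xi\|_1\le2(C\delta)^{|I_0|}\|\xi\|_{P,\lambda}.$$
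Every nonempty $I$ has a maximal separated subset $I_0$, and $|I|\le C|I_0|$. Hence
$$\|(\mathrm{id}-P_\Lambda)Q\xi\|_{P,\lambda}\le2\|\xi\|_{P,\lambda}\sum_{I_0\ne\emptyset}(C\lambda^C\delta)^{|I_0|}\le Cn\delta\,\|\xi\|_{P,\lambda}.\tag{12}$$
The last inequality uses $(1+C\delta)^n-1\le2Cn\delta$, valid when $Cn\delta\le1$.

*Step 3.* Put $E=P_\Lambda+P_\Lambda Q(\mathrm{id}-P_\Lambda)$. Then $EP_\Lambda=P_\Lambda$ and $P_\Lambda E=E$, so $E$ is an idempotent with the required range. Its norm is at most $2$ by (10). Finally,
$$Q-E=(\mathrm{id}-P_\Lambda)Q+P_\Lambda(Q-\mathrm{id})P_\Lambda,$$
which has norm at most $Cn\delta$ by (12) and (11). $\square$

**Proof of Theorem 2.5.** Let $\Delta=Cn\delta$ be the bound in Proposition 4.4. We may assume $\Delta\le1/40$. In the norm of that proposition, the resolvent
$$(\zeta-E)^{-1}=\frac E{\zeta-1}+\frac{\mathrm{id}-E}\zeta$$
has norm at most $5/\operatorname{dist}(\zeta,\{0,1\})$. So for $0\le t\le1$, the spectrum of $E+t(Q-E)$ lies within $5\Delta$ of $\{0,1\}$. The map $E$ has rank one. By continuity in $t$, exactly one eigenvalue $\mu$ of $Q$, counted with multiplicity, is near $1$.

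Its eigenvector $\hat\rho$ satisfies $\mu(\mathrm{id}-P_\Lambda)\hat\rho=(\mathrm{id}-P_\Lambda)(Q-E)\hat\rho$. By Lemma 3.1(c), we can normalize it so that $\operatorname{Tr}\hat\rho=1$ and $\|\hat\rho-\rho\|_1\le8\Delta$.

The spectral projection for $\mu$ has the form $\hat E=\hat\rho\,\langle\varphi,\cdot\rangle$ with $\langle\varphi,\hat\rho\rangle=1$. Since $\|\hat\rho\|_2\le2$, we have $\|\varphi\|_2\ge1/2$ and $\|\hat E\|_{2\to2}\le2\|\varphi\|_2$. Also $\hat E\hat E^\dagger(\mathbb 1)=\|\varphi\|_2^2\,\hat\rho$.

On the circle $|\zeta|=10\Delta$, the resolvent of $Q$ has norm at most $1/\Delta$. Cauchy's formula shows that $Q^k-\mu^k\hat E$ has norm at most $10(10\Delta)^k$. The norms $\|\cdot\|_{P,\lambda}$ and $\|\cdot\|_2$ differ by a factor at most $C^n$, so
$$\beta:=\|\mu^{-k}Q^k-\hat E\|_{2\to2}\le C^n(20\Delta)^k .$$
It follows that
$$\Big\|\frac{Q^k(Q^\dagger)^k(\mathbb 1)}{|\mu|^{2k}\|\varphi\|_2^2}-\hat\rho\Big\|_1\le d^n(8\beta+4\beta^2).$$
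As $20\Delta\le1/2$, the right side is at most $\Delta$ once $k\ge Cn$. Normalizing the trace leaves an error at most $C\Delta\le\epsilon$. $\square$

## E Examples and sample complexity

**Proof of Proposition 2.3.** Put $P_z^0(\xi)=p_z\xi p_z$ and $P_z=GP_z^0G^{-1}$. Conjugation by $G$ or $G^{-1}$ enlarges the region on which a map acts by distance at most $m^2$. For a map on boundedly many sites, it changes the norm by a bounded factor, because the gates outside the light cone cancel. This gives the bounds on $P_z$. Properties 1 and 2 and finite type follow from the assumptions on $p_z$.

For Property 3, let $h$ be a map on $B(z,r)$. Put $h_0=G^{-1}hG$, $Y=B(z,\ell)$ and $T=h_0P^0_Y$. The map $h_0^\dagger h_0$ is a sum of maps $\xi\mapsto A\xi A'$ with $A,A'$ on $B(z,2m^2+m)$. Since $P^0_Y$ is self-adjoint, (1) gives
$$T^\dagger T=\beta^2P_Y^0,\qquad\beta=\|T\|_{2\to2}.$$
Hence $T^\dagger h_0(|\psi\rangle\langle\psi|)=\beta^2|\psi\rangle\langle\psi|$.

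The map $g=GT^\dagger G^{-1}$ acts on $B(z,s)$, has norm at most $C\beta$, and satisfies $gh(\rho)=\beta^2\rho$. Taking the trace,
$$\beta^2=\operatorname{Tr}\big[gh(\rho_{B(z,s)})\big]\le C\beta\,\|h(\rho_{B(z,s)})\|_1 .$$
Therefore
$$\|hP_{B(z,s)}\|\le C\|hP_Y\|=C\|GTG^{-1}\|\le C\beta\le C\|h(\rho_{B(z,s)})\|_1 .$$
The constants in this proof depend only on $D,d,m,\ell$. $\square$

**Proof of Theorem 2.7.** Measure every site of every copy with a fixed informationally complete measurement. For qubits, a random Pauli basis will do. Each of the $O(n)$ entries of the matrices $\Omega_z$ is the mean of a function of the outcomes that is bounded by $C$. Hoeffding's inequality and a union bound give $\|\hat\Omega_z-\Omega_z\|_2\le\delta=c\epsilon/n$ for all $z$ from $O(\delta^{-2}\log(n/p))$ copies. Computing these averages dominates the running time.

For the lower bound, put $\tau=40\epsilon/n$. For $b\in\{0,1\}^n$, let $\rho_b$ be the product state whose qubit $z$ has Bloch vector $(1-2\tau b_z)(1,1,1)/\sqrt3$. It satisfies Definitions 2.1 and 2.2 with $\kappa=1$ and $m=2$: take $P_z$ to replace qubit $z$ by its marginal.

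The states $\rho_b$ share a product eigenbasis. In that basis, the outcome in which only qubit $z$ is excited has probability $0$ if $b_z=0$, and at least $\tau(1-\tau)^{n-1}\ge\tau/2$ if $b_z=1$. So $\|\rho_b-\rho_{b'}\|_1$ is at least $\tau/2$ times the Hamming distance between $b$ and $b'$. Rounding an $\epsilon$-accurate estimate to the nearest $\rho_{b'}$ thus recovers all but $4\epsilon/\tau=n/10$ bits. A learner that succeeds with probability $9/10$ misses at most $n/5$ bits on average.

Every single-qubit Pauli outcome has probability bounded away from $0$ and $1$. By the chain rule, changing one bit of $b$ changes the law of the whole transcript by relative entropy $O(N\tau^2)$. If $N\le c/\tau^2$ and $b$ is uniform, Pinsker's inequality shows that each bit is guessed wrongly with probability at least $1/4$. This is a contradiction, so $N=\Omega(n^2/\epsilon^2)$. $\square$
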